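\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\cP}{\mathbf{P}}
\newcommand{\cNP}{\mathbf{NP}}
\newcommand{\cBPP}{\mathbf{BPP}}

\title{Distances between Data Sets without the Mahalanobis Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained minimum (CM) distance compares two data sets through the averages of given features. Tatti proved that, up to scale, it is the only Mahalanobis distance compatible with linear maps of the features and with relabellings of the sample space. We remove the Mahalanobis assumption. In its place we ask only that the distance for two separate blocks of attributes be some function of the distances for the blocks. We show that the resulting distances form, up to scale, an explicit family $d_q$, $1 \le q \le 2$, whose largest member $d_2$ is the CM distance. We then show that this is the only tractable member. For an antimonotonic family of $N$ itemsets the CM distance approximates every $d_q$ within a factor of $\sqrt N$. If $q<2$ and $\alpha>0$, then no polynomial-time algorithm achieves the factor $N^{1/2-\alpha}$ unless $\cNP \subseteq \cBPP$, and some fixed power of $N$ is out of reach unless $\cP=\cNP$.
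\end{abstract}

\section{Introduction}

The question studied in this paper is the following: which distances between two data sets can be defined consistently from summary statistics, and which of them can be evaluated efficiently?

The starting point is the CM distance of \citet{tatti07}. Its main justification is a uniqueness theorem. A distance of Mahalanobis type that respects linear maps of the features and ignores the names of the sample points is a multiple of the CM distance. The hypothesis that the squared distance is a quadratic form does much of the work in this theorem. Tatti gives two reasons for it: such a distance is a metric, and it can be evaluated quickly. However, many metrics are not quadratic, and the theorem says nothing about whether one of them would serve equally well.

A small example shows what is at stake. Suppose that the data have two binary attributes, and that the means of these attributes in two data sets differ by $0.3$ and $0.4$. We could combine the differences by the Euclidean rule and get $0.5$, take their maximum $0.4$, or take their sum $0.7$. The Mahalanobis assumption discards the last two rules at the outset. We will see that they fail for different reasons. The sum does not extend to a consistent distance for general features. The maximum has exactly one such extension, and it is $\cNP$-hard even to approximate.

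We keep Tatti's two assumptions, allow arbitrary norms, and require that \emph{some} rule combines the distances of separate blocks of attributes. For Mahalanobis distances this last requirement merely fixes a common unit for all sample spaces. Our main result has two parts. Theorem~\ref{thm:char} lists all the distances with these properties. They form a one-parameter family, which runs from an $L_1$ version of the CM distance to the CM distance itself. Theorem~\ref{thm:hard} shows that every member other than the CM distance is intractable for itemsets, and gives the optimal exponent of inapproximability. Thus the quadratic form, which was assumed for the sake of efficiency, is in fact forced by efficiency.

Section~\ref{sec:dist} defines the family and characterises it. Section~\ref{sec:bin} deals with binary data and computation. We compare the results with earlier work in Section~\ref{sec:related} and discuss their scope in Section~\ref{sec:concl}. All proofs are collected in the Appendix.

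\section{A Family of Constrained Minimum Distances}
\label{sec:dist}

We first construct the distances and record their properties. In the last subsection we state our assumptions and show that they allow no other distances.

\subsection{The Definition}

A \emph{sample space} $\Omega$ is a finite set with at least two points. Means, variances and laws of functions on $\Omega$ refer to the uniform distribution. A \emph{data set} $D$ is a non-empty finite multiset of points of $\Omega$. A \emph{feature function} is a map $S : \Omega \to \real^N$, and its \emph{frequency} $S(D)$ is its average over $D$. Frequencies lie in the convex hull $P_S$ of $S(\Omega)$, and their differences lie in the linear span $V_S$ of $P_S-P_S$. A distance is of \emph{norm type} if
\[
d(D_1,D_2 \mid S) = \rho_S\bigl(S(D_1)-S(D_2)\bigr),
\]
where $\rho_S$ is a norm on $V_S$ for each $S$. It is of \emph{Mahalanobis type} if all these norms are Euclidean. In that case $\rho_S(x)^2 = x^TC(S)^{-1}x$ for a matrix $C(S)$, the inverse being taken on $V_S$. The CM distance $d_{CM}$ is the case $C(S) = \Cov[S]$ \citep[Theorem~1]{tatti07}.

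By a \emph{spread} we mean a seminorm on the functions $f : \Omega \to \real$ that is invariant under permutations of $\Omega$ and vanishes exactly on the constants. A spread $\norm{\cdot}$ defines a distance of norm type by
\begin{equation}
\label{eq:dual}
\rho_S(x) = \max\set{a^Tx \mid a \in \real^N,\ \norm{a^TS} \le 1}, \qquad x \in V_S.
\end{equation}
In words, we look for the combination of features, of unit spread, whose frequencies differ the most. Two familiar spreads are half the range and the standard deviation,
\[
\nu_1(f) = \tfrac12(\max f-\min f), \qquad \nu_2(f) = \operatorname{Var}[f]^{1/2}.
\]
To connect them, put
\[
\Lambda_f(t) = \log \E\bigl[e^{tf}\bigr] + \log \E\bigl[e^{-tf}\bigr], \qquad \psi(t) = 2\log\cosh t .
\]
Thus $\psi = \Lambda_R$ for the function $R(\omega) = 1-2\omega$ on $\set{0,1}$. For $1<q<2$ we define
\begin{equation}
\label{eq:nu}
\nu_q(f) = \left[\frac{1}{I_q}\int_0^\infty \frac{\Lambda_f(t)}{t^{1+q}}\,dt\right]^{1/q},
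\qquad I_q = \int_0^\infty \frac{\psi(t)}{t^{1+q}}\,dt .
\end{equation}
The integrals converge because the numerators are $O(\min(t^2,t))$. For $1 \le q \le 2$ we let $d_q$ be the distance obtained from $\nu_q$ by Eq.~\ref{eq:dual}.

Since $\nu_2(a^TS)^2 = a^T\Cov[S]a$, we have $d_2 = d_{CM}$. Geometrically, $d_2$ is $\sqrt{\abs{\Omega}}$ times the Euclidean distance between the two affine spaces of signed distributions that reproduce $S(D_1)$ and $S(D_2)$. By linear programming duality, $d_1$ is the $L_1$ distance between the same spaces.

\begin{example}
\label{ex:indicator}
Let $S$ be the indicator of a set containing a fraction $s \in (0,1)$ of $\Omega$, and let $x = S(D_1)-S(D_2)$. Then $d_q = \abs{x}/\nu_q(S)$. The endpoints of the family are $d_1 = 2\abs{x}$ and $d_2 = \abs{x}/\sqrt{s(1-s)}$. The other members are obtained by substituting $\Lambda_S(t) = \log\bigl(1+2s(1-s)(\cosh t-1)\bigr)$ into Eq.~\ref{eq:nu}.
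\end{example}

\subsection{Properties}

For feature functions $S$ on $\Omega$ and $T$ on $\Omega'$ we write $(S \times T)(\omega,\omega') = (S(\omega),T(\omega'))$. For real functions we write $(f \oplus g)(\omega,\omega') = f(\omega)+g(\omega')$, which is a sum of independent random variables.

\begin{theorem}
\label{thm:prop}
Let $1 \le q \le 2$, and let $p \in [2,\infty]$ satisfy $1/p+1/q=1$. Then $\nu_q$ is a spread, and the following hold.
\begin{enumerate}
\item[(a)] We have $\nu_q(f \oplus g)^q = \nu_q(f)^q+\nu_q(g)^q$, and the norms of $d_q$ satisfy
\[
\rho_{S \times T}(x,y) = \norm{\bigl(\rho_S(x),\rho_T(y)\bigr)}_p .
\]
\item[(b)] We have $d_1 \le d_q \le d_{CM}$.
\item[(c)] If $q<2$, then $d_q \le C_q(\log_2\abs{\Omega})^{1/p}\,d_1$, where $C_q$ depends only on $q$.
\end{enumerate}
\end{theorem}

\begin{example}
\label{ex:means}
Let $\Omega = \set{0,1}^K$ and $S(\omega) = \omega$, so that the frequencies are the means of the attributes. Part (a) gives $d_q(D_1,D_2 \mid S) = 2\norm{S(D_1)-S(D_2)}_p$. Hence $d_q$ extends the $L_p$ distance between attribute means to arbitrary features.
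\end{example}

\subsection{Characterisation of the Family}

Restricting attention to norm type costs little. Tatti observes that the CM distance obeys the triangle inequality, and that it shrinks proportionally when the same data are added to both data sets. If a metric on frequencies has the latter property, then it comes from a norm.

\begin{lemma}
\label{lem:norm}
Let $\delta$ be a metric on $P_S$ such that
\[
\delta\bigl((1-\epsilon)x+\epsilon z,\ (1-\epsilon)y+\epsilon z\bigr) = (1-\epsilon)\,\delta(x,y)
\]
for all $x,y,z \in P_S$ and $\epsilon \in [0,1]$. Then $\delta(x,y) = \rho(x-y)$ for a norm $\rho$ on $V_S$.
\end{lemma}

Fix a collection of sample spaces that contains $\set{0,1}$ and is closed under products. We may take all finite sample spaces, or only the binary spaces $\set{0,1}^K$. A distance of norm type, defined for all feature functions on these spaces, is \emph{admissible} if it satisfies three assumptions.
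\begin{enumerate}
\item\label{as:lin} If $T = AS+b$ for a matrix $A$ and a vector $b$, then for $y \in V_T$
\[
\rho_T(y) = \min\set{\rho_S(x) \mid x \in V_S,\ Ax=y}.
\]
\item\label{as:sym} If $\pi$ is a bijection between sample spaces, then $\rho_{S \circ \pi} = \rho_S$.
\item\label{as:block} There is a function $F$ such that $\rho_{S \times T}(x,y) = F(\rho_S(x),\rho_T(y))$ for all $S$, $T$, $x$ and $y$.
\end{enumerate}
The first two are the assumptions of \citet[Section~2.3]{tatti07}, written without the matrix $C(S)$. Indeed, Assumption~\ref{as:lin} says that $A$ maps the unit ball of $\rho_S$ onto that of $\rho_T$, and for ellipsoids this is his condition $C(T) = AC(S)A^T$. Assumption~\ref{as:block} concerns attributes that fall into two blocks, with no feature involving both. We may then compare the blocks separately and combine the two numbers. Nothing is assumed about the form of $F$.

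The first two assumptions alone have the following solutions.

\begin{theorem}
\label{thm:fixed}
A distance of norm type on a single sample space satisfies Assumptions~\ref{as:lin} and~\ref{as:sym} if and only if it is given by Eq.~\ref{eq:dual} for some spread. The spread is unique.
\end{theorem}

Tatti's uniqueness theorem is the Euclidean case of this statement. The squared spread is then a quadratic form. By symmetry its matrix has one value on the diagonal and one value off the diagonal. Since the form vanishes on constants, it is a multiple of the variance. Consequently a Mahalanobis distance satisfying the first two assumptions also satisfies the third, as soon as the same multiple is used on every sample space.

Outside the Euclidean case there is a vast supply of spreads, so uniqueness fails on a single sample space. The first part of our main result is that Assumption~\ref{as:block} leaves only one parameter besides the scale.

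\begin{theorem}
\label{thm:char}
A distance $d$ is admissible if and only if $d = c\,d_q$ for some $c>0$ and $1 \le q \le 2$. The numbers $c$ and $q$ are unique.
\end{theorem}

In particular, an admissible distance is determined, for all features, by the way it compares the means of two binary attributes. Example~\ref{ex:means} and Theorem~\ref{thm:prop}(b) now give two characterisations of the CM distance.

\begin{corollary}
\label{cor:cm}
For an admissible distance $d$ the following are equivalent.
\begin{enumerate}
\item[(i)] The distance $d$ is a multiple of the CM distance.
\item[(ii)] The norm $\rho_S$ is Euclidean for the one feature function $S(\omega)=\omega$ on $\set{0,1}^2$.
\item[(iii)] Among the admissible distances that agree with $d$ on the space $\set{0,1}$, the distance $d$ is the largest.
\end{enumerate}
\end{corollary}

\begin{example}
Theorem~\ref{thm:char} fails if Assumption~\ref{as:lin} is weakened to the inequality $\rho_{AS+b}(Ax) \le \rho_S(x)$. Let the unit ball of $\rho_S$ be $(P_S-\E[S]) \cap (\E[S]-P_S)$. The inequality and Assumption~\ref{as:sym} hold, and so does Assumption~\ref{as:block} with $F=\max$. The only $d_q$ with this $F$ is $d_1$. But in Example~\ref{ex:indicator} the present distance equals $\abs{x}/\min(s,1-s)$, whereas $d_1$ does not depend on $s$.
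\end{example}

\section{The Family and Binary Data Sets}
\label{sec:bin}

We now ask which admissible distances can be evaluated. The first subsection gives a simple approximation for itemset features. The second shows that it is essentially the best possible, and derives a characterisation of the CM distance from this.

\subsection{The Family and Itemsets}

Let $\Omega = \set{0,1}^K$. The coordinates are called \emph{items}, and an \emph{itemset} is a non-empty set of items. A family $\F$ of itemsets is \emph{antimonotonic} if it is closed under taking non-empty subsets. We write $N = \abs{\F}$. The feature functions $S_\F$ and $\chi_\F$ have the components
\[
S_B(\omega) = \prod_{i \in B}\omega_i, \qquad \chi_B(\omega) = \prod_{i \in B}(1-2\omega_i), \qquad B \in \F .
\]
If $\F$ is antimonotonic, then each of $S_\F$ and $\chi_\F$ is an affine function of the other, so they give the same admissible distances. Since $\Cov[\chi_\F]$ is the identity matrix,
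\[
d_{CM}(D_1,D_2 \mid S_\F) = \norm{\chi_\F(D_1)-\chi_\F(D_2)}_2 .
\]
This is the linear-time formula of \citet[Section~3.1]{tatti07}.\footnote{It is stated there for the parities $(1-\chi_B)/2$, with the constant $\sqrt2$. These parities have variance $1/4$, so the constant should be $2$.} The formula also approximates the rest of the family.

\begin{theorem}
\label{thm:upper}
For the features $S_\F$ of an antimonotonic family and for every $1 \le q \le 2$ we have $d_q \le d_{CM} \le \sqrt N\,d_q$.
\end{theorem}

\subsection{Characterisation of the CM Distance by Its Evaluation Time}

Consider an algorithm whose input consists of an antimonotonic family $\F$ and data sets $D_1$ and $D_2$, all given as explicit lists. It \emph{approximates $d$ within a factor $\Gamma$} if its output lies between $d(D_1,D_2 \mid S_\F)$ and $\Gamma\,d(D_1,D_2 \mid S_\F)$. A randomised algorithm must do so with probability at least $2/3$. The second part of our main result is the following.

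\begin{theorem}
\label{thm:hard}
There is an absolute constant $c_0>0$ such that the following hold for every $1 \le q<2$.
\begin{enumerate}
\item[(a)] If a polynomial-time algorithm approximates $d_q$ within a factor $O(N^{c_0})$, then $\cP=\cNP$.
\item[(b)] If, for some $0<\alpha \le 1/2$, a randomised polynomial-time algorithm approximates $d_q$ within a factor $O(N^{1/2-\alpha})$, then $\cNP \subseteq \cBPP$.
\end{enumerate}
\end{theorem}

Thus, as far as the exponent of $N$ is concerned, the best way to estimate another member of the family is to report the CM distance. Together, Theorems~\ref{thm:char}, \ref{thm:upper} and~\ref{thm:hard} give a uniqueness theorem in which no quadratic form is assumed.

\begin{corollary}
\label{cor:main}
Assume that $\cP \ne \cNP$. An admissible distance can be approximated within a constant factor in polynomial time if and only if it is a multiple of the CM distance. If $\cNP \not\subseteq \cBPP$, then the same holds for the factor $O(N^{1/2-\alpha})$, for each $0<\alpha \le 1/2$. The exponent is optimal, since every admissible distance can be approximated within $O(N^{1/2})$.
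\end{corollary}

\section{Related Work}
\label{sec:related}

The results touch three lines of research, which we take in turn. Table~\ref{tab:compare} compares the characterisations.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Hypothesis & Distances, up to scale & Source \\
\midrule
Mahalanobis type & $d_{CM}$ & \citet{tatti07} \\
Norm type & one for each spread & Theorem~\ref{thm:fixed} \\
Norm type, Assumption~\ref{as:block} & $d_q$, $1 \le q \le 2$ & Theorem~\ref{thm:char} \\
Norm type, Assumption~\ref{as:block}, tractable & $d_{CM}$, if $\cP \ne \cNP$ & Corollary~\ref{cor:main} \\
\bottomrule
\end{tabular}
\caption{Characterisations of distances that satisfy Assumptions~\ref{as:lin} and~\ref{as:sym}. The first two rows concern a single sample space.}
\label{tab:compare}
\end{table}

\subsection{Characterisations of Metrics and Norms}

The closest result is the theorem of \citet{tatti07} discussed above. \citet{dowty17} characterises the Fisher metric of an exponential family using independent products and sufficient statistics, but there too the metric is quadratic by hypothesis. The step from an arbitrary combination rule to an $L_p$ rule goes back to \citet{bohnenblust40}; see also \citet{aubrun11}. We repeat that argument in Lemma~\ref{lem:add}. It determines $F$, but it does not by itself determine the spread of a general function. Rearrangement invariant spaces in which independent signs span $\ell_q$, up to equivalence of norms, are known from interpolation theory \citep[see][]{astashkin01}. For the spreads $\nu_q$ the corresponding relation is an identity, and it holds for all independent summands.

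\subsection{Additive Statistics}

\citet{mu24} show that the statistics of bounded random variables that are additive and monotone in first-order stochastic dominance are mixtures of normalised cumulant generating functions. Their theorem suggested the form of Eq.~\ref{eq:nu}, although spreads are not monotone in that order. On domains that contain heavy-tailed variables, additivity and monotonicity in the convex order leave only the variance as a measure of dispersion \citep{pomatto20,whitmeyer26}. Those arguments add unbounded noise, which is not available on a finite sample space, and the functionals $\nu_q^q$ show that the conclusion is different here.

From these works we borrow the idea of adding an independent variable to both sides of a comparison and cancelling it afterwards. We construct that variable with a theorem of \citet{polya28}. Positivity of polynomials is used in a similar way for catalytic majorisation by \citet{turgut07}. The weights $j^{-1/q}$ in our uniqueness proof come from the series representation of stable laws \citep{lepage81}.

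\subsection{Complexity of Frequency Constraints}

Deciding whether given itemset frequencies come from a distribution is $\cNP$-complete \citep{pitowsky91,tatti06}, and \citet{caprara26} study related optimisation problems over correlation polyhedra. Evaluating a norm to high precision is as hard as evaluating its dual \citep{friedland16}. That reduction does not preserve large approximation factors, so we construct hard frequency vectors directly.

Several ingredients of our reductions are standard. These are randomised and derandomised products \citep{berman92,alon95}, degree reduction by expanders \citep{papadimitriou91,moshkovitz10}, and the random permutation of colours from zero-knowledge proofs \citep{goldreich91}. The additional difficulty in Theorem~\ref{thm:hard}(b) is that the frequencies must be matched exactly, although the underlying equations can be satisfied only approximately. We repair the violated equations with a signed measure and truncate its tensor powers.

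\section{Conclusions and Discussion}
\label{sec:concl}

We set out to justify the CM distance without assuming that it is quadratic. The consistency assumptions alone do not single it out: they allow exactly the multiples of the distances $d_q$. Within this family the CM distance is the largest member and the only Euclidean one. Unless $\cP=\cNP$, it is also the only one that can be evaluated, or even roughly approximated, in polynomial time.

Two limitations remain. The optimal exponent $1/2$ is obtained by a randomised reduction, and we do not know whether it follows from $\cP \ne \cNP$ alone. Also, our hard instances use itemsets of logarithmic size. They do not settle the complexity of $d_q$ when the features are only the means and the pairwise correlations.

\appendix
\section{Proofs}

Throughout, $R_n = R \oplus \dots \oplus R$ is the sum of $n$ independent signs. We often use three facts about $\Lambda$. The function $\Lambda_f(t)$ is non-negative, even in $t$, and convex in each of $t$ and $f$. We have $\Lambda_{cf}(t) = \Lambda_f(ct)$. Finally, $\Lambda_{f \oplus g} = \Lambda_f+\Lambda_g$.

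\subsection{Proof of Theorem~\ref{thm:prop}}

Write $w = \nu_1(f)$ and $\sigma = \nu_2(f)$. We first show that
\begin{equation}
\label{eq:sandwich}
\psi(\sigma t) \le \Lambda_f(t) \le \psi(wt).
\end{equation}
We may assume that $f$ is not constant and, after a shift, that $\abs{f} \le w$. Put $\mu = \E[f]/w$. Convexity of the exponential gives $\E[e^{\pm tf}] \le \cosh wt \pm \mu\sinh wt$. The product of these two bounds is at most $\cosh^2 wt$, which proves the right inequality.

For the left inequality let $X = f \oplus (-f)$. Then $\E[X^2] = 2\sigma^2$ and $\E[X^4] = 2\E[(f-\E f)^4]+6\sigma^4 \ge 8\sigma^4$. By the Cauchy--Schwarz inequality the ratios $\E[X^{2k+2}]/\E[X^{2k}]$ are non-decreasing in $k$. Hence $\E[X^{2k}] \ge (2\sigma)^{2k}/2$ for $k \ge 1$, and
\[
e^{\Lambda_f(t)} = \E[\cosh tX] \ge \tfrac12(1+\cosh 2\sigma t) = \cosh^2\sigma t .
\]

Integrating Eq.~\ref{eq:sandwich} gives $\nu_2 \le \nu_q \le \nu_1$. This proves (b), and shows that $\nu_q$ vanishes exactly on the constants. The function $\nu_q$ is absolutely homogeneous and depends only on the law of $f$. Its $q$th power is convex, so the set $\set{\nu_q \le 1}$ is convex. Hence $\nu_q$ is a spread.

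The range, the variance and $\Lambda$ are all additive under $\oplus$, which gives the first claim of (a). The second follows from the duality of $\ell_q$ and $\ell_p$, because a linear combination of the components of $S \times T$ has the form $a^TS \oplus b^TT$.

Part (c) is trivial for $q=1$. Let $1<q<2$ and $K = \log_2\abs{\Omega}$. Keeping only the largest term in each of the two means gives $\Lambda_f(t) \ge 2wt-2K$ for $t \ge 0$. Therefore
\[
I_q\,\nu_q(f)^q \ge \int_{2K/w}^\infty wt^{-q}\,dt = \frac{w^q(2K)^{1-q}}{q-1}.
\]
Thus $\nu_1 \le C_qK^{1/p}\nu_q$, and (c) follows from Eq.~\ref{eq:dual}. \qed

\subsection{Proofs of Lemma~\ref{lem:norm} and Theorem~\ref{thm:fixed}}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
If $x-y = x'-y'$, then $x+y' = x'+y$, and so
\[
\tfrac12\delta(x,y) = \delta\Bigl(\frac{x+y'}2,\frac{y+y'}2\Bigr) = \delta\Bigl(\frac{x'+y}2,\frac{y'+y}2\Bigr) = \tfrac12\delta(x',y').
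\]
Hence $\delta(x,y) = \rho(x-y)$ for a function $\rho$ on $P_S-P_S$, which is a convex neighbourhood of the origin in $V_S$. The choice $z=y$ gives $\rho(\lambda v) = \lambda\rho(v)$ for $0 \le \lambda \le 1$, so $\rho$ extends to a positively homogeneous function on $V_S$. It is even, and positive away from the origin. If $z$ is in the relative interior of $P_S$ and $u,v \in V_S$ are small, then $\rho(u+v) = \delta(z+u,z-v) \le \rho(u)+\rho(v)$. By homogeneity this holds for all $u$ and $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\ball_S$ be the unit ball of $\rho_S$. Assumption~\ref{as:lin} says that $\ball_{AS+b} = A\ball_S$. By duality of norms, Eq.~\ref{eq:dual} says that the support function of $\ball_S$ is $a \mapsto \norm{a^TS}$.

Suppose that the two assumptions hold. Let $U$ be the feature function whose components are the indicators of the points of $\Omega$. Then $V_U$ consists of the vectors with sum zero. Define
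\[
\norm{f} = \max_{u \in \ball_U}\ \sum_{\omega} f(\omega)u_\omega .
\]
This is a seminorm that vanishes exactly on the constants. Every $S$ equals $AU$, where the columns of $A$ are the vectors $S(\omega)$. Hence $\ball_S = A\ball_U$ has the support function $\norm{a^TS}$. For a single feature $f$ we get $\ball_f = [-\norm{f},\norm{f}]$. This shows that the seminorm is unique and, by Assumption~\ref{as:sym}, invariant under permutations.

Conversely, let a spread be given. The seminorm $a \mapsto \norm{a^TS}$ has the kernel $V_S^\perp$, so Eq.~\ref{eq:dual} defines a norm on $V_S$. The sets $A\ball_S$ and $\ball_{AS+b}$ both have the support function $\norm{a^TAS}$, which gives Assumption~\ref{as:lin}. Assumption~\ref{as:sym} follows from the invariance of the spread.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

The distances $c\,d_q$ are admissible by Theorems~\ref{thm:prop} and~\ref{thm:fixed}, since $\nu_q(f)$ depends only on the law of $f$. They are distinct by Example~\ref{ex:means}.

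Let $d$ be admissible. Theorem~\ref{thm:fixed} gives a spread $\norm{\cdot}$ on each sample space, and by Assumption~\ref{as:sym} these spreads are preserved by bijections. We scale $d$ so that $\norm{R}=1$. We must show that $\norm{\cdot} = \nu_q$ for some $q$. The first lemma finds $q$, and the second allows us to compare spreads through $\Lambda$.

\begin{lemma}
\label{lem:add}
Let $f$ and $g$ be real functions, possibly on different sample spaces.
\begin{enumerate}
\item[(a)] If $\E[f] = \E[g]$ and $\E[(f-s)_+] \le \E[(g-s)_+]$ for all real $s$, then $\norm{f} \le \norm{g}$.
\item[(b)] We have $\norm{f \oplus g}^q = \norm{f}^q+\norm{g}^q$, where $q \in [1,2]$ depends only on $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For non-constant $f$ we have $\rho_f(x) = \abs{x}/\norm{f}$. Apply Assumption~\ref{as:block} to non-constant $f$ and $g$, and then Assumption~\ref{as:lin} with $A = (1,1)$. This gives $\norm{f \oplus g} = G(\norm{f},\norm{g})$, where
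\[
G(u,v) = \max\set{su+tv \mid s,t \ge 0,\ F(s,t) \le 1}.
\]
The maximum is over the non-negative part of $\ball_{R \times R}$, a compact set. So $G$ is continuous, non-decreasing and positively homogeneous. By continuity the formula also holds when $f$ or $g$ is constant. The number $G(1,0) = \norm{R \oplus 0}$ is positive. Comparing $(R \oplus 0) \oplus 0$ with $R \oplus (0 \oplus 0)$ gives $G(1,0)^2 = G(1,0)$, so $G(1,0)=1$. Thus adding an unused factor to the sample space does not change a spread.

In (a) we may therefore regard $f$ and $g$ as functions on one product space. The hypothesis then says that the vector $f$ is majorised by the vector $g$. By the theorems of Hardy, Littlewood and P\'olya and of Birkhoff, $f$ is a convex combination of permutations of $g$ \citep[Chapters~2 and~4]{marshall11}. Hence $\norm{f} \le \norm{g}$.

For (b), put $a_n = \norm{R_n}$. By the homogeneity of $G$, a sum of $n$ independent copies of $f$ has the spread $a_n\norm{f}$. Hence $a_{mn} = a_ma_n$. Also $a_{n+1} = G(a_n,1) \ge a_n$. If $2^j \le n^k < 2^{j+1}$, then $a_2^j \le a_n^k \le a_2^{j+1}$. Letting $k \to \infty$ gives $a_n = n^\beta$ with $\beta = \log_2 a_2$. The triangle inequality gives $\beta \le 1$.

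For odd $n$, the conditional mean of $R_n$ given its sign has the same law as $\E[\abs{R_n}]\,R$. Jensen's inequality, part (a) and H\"older's inequality give
\[
a_n \ge \E[\abs{R_n}] \ge \E[R_n^2]^{3/2}\,\E[R_n^4]^{-1/2} \ge \sqrt{n/3}.
\]
So $\beta \ge 1/2$. Put $q = 1/\beta$. We have $G(m^{1/q},n^{1/q}) = (m+n)^{1/q}$ for all positive integers $m$ and $n$. Homogeneity and continuity give $G(u,v)^q = u^q+v^q$.
\end{proof}

\begin{lemma}
\label{lem:compare}
If $\Lambda_f(t) \le \Lambda_g(t)$ for all $t$, then $\norm{f} \le \norm{g}$.
\end{lemma}

\begin{proof}
We use the following case of the theorem of \citet{polya28}: if a real Laurent polynomial $H$ is positive on $(0,\infty)$, then $(1+z)^nH(z)$ has non-negative coefficients for all large $n$.

Suppose first that $f$ and $g$ take rational values and that $\Lambda_g(t)-\Lambda_f(t) \ge \psi(\delta t)$ for some $\delta>0$ and all $t$. After scaling $f$, $g$ and $\delta$, the values are integers. The functions $X = f \oplus (-f)$ and $Y = g \oplus (-g)$ have mean zero. Hence $\E[z^Y]-\E[z^X]$ has a double zero at $z=1$, and
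\[
H(z) = \frac{\E[z^Y]-\E[z^X]}{z-2+z^{-1}}
\]
is a Laurent polynomial. At $z = e^t$ the numerator is $e^{\Lambda_g(t)}-e^{\Lambda_f(t)} \ge \psi(\delta t)$. So $H$ is positive on $(0,\infty)$, including the point $z=1$, where $H(1) \ge \delta^2$.

Take $n$ from P\'olya's theorem, and let $Z$ count the ones in a point of $\set{0,1}^n$. Put $X' = X \oplus Z$, $Y' = Y \oplus Z$ and
\[
h(s) = \E[(Y'-s)_+]-\E[(X'-s)_+].
\]
The function $h$ has bounded support and is linear between consecutive integers. For an integer $k$ we have $h(k-1)-2h(k)+h(k+1) = \Pr(Y'=k)-\Pr(X'=k)$. Therefore
\[
\sum_k h(k)z^k = \frac{\E[z^{Y'}]-\E[z^{X'}]}{z-2+z^{-1}} = 2^{-n}(1+z)^nH(z),
\]
and so $h \ge 0$. Lemma~\ref{lem:add} gives $2\norm{f}^q+\norm{Z}^q \le 2\norm{g}^q+\norm{Z}^q$, as required.

In the general case take a rational $\delta \in (0,1)$. Choose rational-valued $\tilde f$ and $\tilde g$ such that
\[
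\tilde f = (1-\delta)f+\delta f_0, \qquad g = (1-\delta)\tilde g+\delta g_0, \qquad \abs{f_0},\abs{g_0} \le \delta .
\]
Convexity and Eq.~\ref{eq:sandwich} give
\[
\Lambda_{\tilde f}(t) \le \Lambda_f(t)+\psi(\delta t) \le \Lambda_g(t)+\psi(\delta t) \le \Lambda_{\tilde g}(t)+2\psi(\delta t).
\]
The first case applies to $\tilde f$ and $\tilde g \oplus \delta R_3$, so $\|\tilde f\|^q \le \norm{\tilde g}^q+3\delta^q$. Now let $\delta \to 0$. Then $\tilde f \to f$ and $\tilde g \to g$, and a seminorm on a finite-dimensional space is continuous.
\end{proof}

We can now identify the spread. Fix a non-constant $f$ and put $\nu = \nu_q(f)$. We compare the sums of independent copies
\[
f_n = \bigoplus_{j=1}^n j^{-1/q}f, \qquad g_n = \bigoplus_{j=1}^n j^{-1/q}\nu R .
\]
Lemma~\ref{lem:add}(b) gives
\begin{equation}
\label{eq:harmonic}
\norm{f_n}^q-\norm{g_n}^q = \bigl(\norm{f}^q-\nu^q\bigr)\sum_{j=1}^n \frac1j .
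\end{equation}
It suffices to show that the left side stays bounded as $n$ grows.

Put $u(s) = \Lambda_f(s)-\psi(\nu s)$. On $(0,\infty)$ the function $\psi(s)$ is bounded above and below by positive multiples of $\min(s^2,s)$. By Eq.~\ref{eq:sandwich}, $u(s) = O(\min(s^2,s))$. Here and below the constants may depend on $f$ and $q$. We claim that $u(s)s^{-1-q}$ has a primitive $\Phi$ such that
\begin{equation}
\label{eq:primitive}
\Phi(t) = O(t^{2-q}) \quad\text{for } 0<t \le 1, \qquad \Phi(t) = O(t^{1-q}) \quad\text{for } t \ge 1 .
\end{equation}
There are three cases, and each uses the definition of $\nu$.
\begin{itemize}
\item If $1<q<2$, then $\int_0^\infty u(s)s^{-1-q}\,ds = 0$ by Eq.~\ref{eq:nu}. Take $\Phi(t) = \int_0^t u(s)s^{-1-q}\,ds = -\int_t^\infty u(s)s^{-1-q}\,ds$. The two expressions give the two bounds.
\item If $q=1$, then both $\Lambda_f(s)$ and $\psi(\nu s)$ equal $2\nu s+O(1)$, so $u$ is bounded. Take $\Phi(t) = \int_0^t u(s)s^{-2}\,ds$.
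\item If $q=2$, then $u$ is smooth and even with $u(0) = u''(0) = 0$, so $u(s) = O(s^4)$ near zero. Take $\Phi(t) = -\int_t^\infty u(s)s^{-3}\,ds$.
\end{itemize}
Let $\Psi(t) = qt^q\Phi(t)$. Eq.~\ref{eq:primitive} says that $\Psi(t) = O(\psi(t))$. For $t>0$ the substitution $s = tx^{-1/q}$ gives
\[
\int_1^n u(tx^{-1/q})\,dx = qt^q\bigl(\Phi(t)-\Phi(tn^{-1/q})\bigr) = \Psi(t)-n\Psi(tn^{-1/q}).
\]
A non-negative non-increasing function $\phi$ satisfies $0 \le \sum_{j=1}^n\phi(j)-\int_1^n\phi \le \phi(1)$. Apply this to $\Lambda_f(tx^{-1/q})$ and to $\psi(\nu tx^{-1/q})$. In both cases $\phi(1) = O(\psi(t))$. We conclude that there is an integer $M$, independent of $n$ and $t$, such that
\[
\abs{\Lambda_{f_n}(t)-\Lambda_{g_n}(t)} = \Bigl|\sum_{j=1}^n u(tj^{-1/q})\Bigr| \le M\psi(t)+Mn\,\psi(tn^{-1/q}).
\]
The right side is $\Lambda_{e_n}(t)$ for $e_n = R_M \oplus n^{-1/q}R_{Mn}$, and $\norm{e_n}^q = 2M$. Lemma~\ref{lem:compare} gives $\norm{f_n} \le \norm{g_n \oplus e_n}$ and $\norm{g_n} \le \norm{f_n \oplus e_n}$. Hence the left side of Eq.~\ref{eq:harmonic} is at most $2M$ in absolute value. The harmonic series diverges, so $\norm{f} = \nu_q(f)$. \qed

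\subsection{Proof of Theorem~\ref{thm:upper}}

From now on $\rho_q$ denotes the norm of $d_q$ for the features $\chi_\F$. It is defined on vectors $\gamma = (\gamma_B)_{B \in \F}$. Since $\nu_1(\chi_B) = 1$, Eq.~\ref{eq:dual} gives $\rho_1(\gamma) \ge \norm{\gamma}_\infty$. By Theorem~\ref{thm:prop}(b),
\[
N^{-1/2}\norm{\gamma}_2 \le \rho_1(\gamma) \le \rho_q(\gamma) \le \rho_2(\gamma) = \norm{\gamma}_2 ,
\]
which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:hard}(a)}

We begin with three tools that are used in both parts of the theorem. Fix $q<2$.

The first tool is a pair of bounds on $\rho_q$. For a signed measure $u$ on $\set{0,1}^K$ write $\hat u(B) = \sum_\omega u(\omega)\chi_B(\omega)$, where $\chi_\emptyset = 1$. Let $h = a_\emptyset+\sum_{B \in \F}a_B\chi_B$. Suppose that $\hat u(\emptyset) = 0$ and that $\hat u(B) = \gamma_B$ for $B \in \F$. Then $\sum_{B \in \F}a_B\gamma_B = \sum_\omega u(\omega)h(\omega) \le \norm{u}_1\nu_1(h)$, and hence $\rho_1(\gamma) \le \norm{u}_1$. Theorem~\ref{thm:prop}(c) gives
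\begin{equation}
\label{eq:yes}
\rho_q(\gamma) \le C_q\sqrt K\,\norm{u}_1 .
\end{equation}
In the other direction, Theorem~\ref{thm:prop}(b) shows that every non-constant $h$ of this form satisfies
\begin{equation}
\label{eq:no}
\rho_q(\gamma) \ge \frac{1}{\nu_1(h)}\sum_{B \in \F}a_B\gamma_B .
\end{equation}

The second tool turns a vector into data sets, so that an algorithm for $d_q$ also approximates $\rho_q(\gamma)$.

\begin{lemma}
\label{lem:realise}
Let $\F$ be antimonotonic, let $L$ be a positive integer, and let $\gamma \in [-1,1]^\F$ be a non-zero vector such that $L\gamma$ is integral. In time polynomial in $K$, $N$ and $L$ we can find data sets $D_1$, $D_2$ and a rational $\kappa>0$ with $\chi_\F(D_1)-\chi_\F(D_2) = \kappa\gamma$.
\end{lemma}

\begin{proof}
Put $\gamma_\emptyset = 0$. With all sets ranging over $\F \cup \set{\emptyset}$, define
\[
x_B = 2^{-\abs{B}}\sum_{A \subseteq B}(-1)^{\abs{A}}\gamma_A, \qquad u_A = \sum_{B \supseteq A}(-1)^{\abs{B \setminus A}}x_B .
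\]
Let $u$ place the mass $u_A$ on the indicator vector of $A$. M\"obius inversion gives $\sum_\omega u(\omega)S_B(\omega) = \sum_{A \supseteq B}u_A = x_B$. The relations $S_B = 2^{-\abs{B}}\sum_{A \subseteq B}(-1)^{\abs{A}}\chi_A$ form an invertible triangular system. Hence $\hat u(B) = \gamma_B$ for all $B \in \F \cup \set{\emptyset}$.

Let $k$ be the size of a largest itemset, so that $2^k \le N+1$. The masses of $L2^ku$ are integers of absolute value at most $LN(N+1)$, and their sum is zero. Its positive and negative parts are the multiplicities of two data sets $D_1$ and $D_2$ of equal size. The claim holds with $\kappa = L2^k/\abs{D_1}$.
\end{proof}

The third tool is a family of expanders. For every $\lambda>0$ there is an integer $\Delta$ with the following property. Given $n$, we can construct in time polynomial in $n$ a symmetric stochastic $n \times n$ matrix $W$ such that $\Delta W$ is integral and $\norm{W-J}_{2 \to 2} \le \lambda$. Here every entry of $J$ is $1/n$. We may take a fixed power of the lazy random walk on a constant-degree expander with $n$ vertices \citep[see][Section~2]{dinur07}. We call $W$ a \emph{$\lambda$-expander}.

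We now prove part (a). By \citet{petrank94} there is a rational $\delta \in (0,1)$ for which it is $\cNP$-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\delta$ of the edges monochromatic. Take such a graph with $m$ edges and no isolated vertices. We may assume that $m$ is large.

\emph{The construction.} Let $s = 1-\delta/2$, and let $r = O(\log m)$ be the least integer with $s^{r-1} \le m^{-2}$. There is an item $(v,c,l)$ for each vertex $v$, colour $c$ and \emph{layer} $l \in \set{1,\dots,r}$. Thus $K \le 6mr$. We say that $v$ has colour $c$ in layer $l$ if $(v,c,l)$ is the only one of its three items in that layer that equals $1$.

Let $W$ be a $(\delta/2)$-expander whose states are the edges of the graph. A walk $(e_1,\dots,e_r)$ of positive probability under $W$ determines a set of $6r$ items, namely the items of the endpoints of $e_l$ in layer $l$, for each $l$. Let $\F$ consist of all non-empty subsets of these sets. Then $N \le m\Delta^{r-1}64^r \le m^C$ for an absolute constant $C$.

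The \emph{local distribution} of a walk gives the endpoints of $e_l$ a uniformly random pair of distinct colours in layer $l$, independently for each $l$. For $B \in \F$ let $\gamma_B$ be the mean of $\chi_B$ under the local distribution of a walk whose items include $B$. This does not depend on the walk. Indeed, in each layer $B$ involves no vertex, one vertex with a uniform colour, or two vertices with uniform distinct colours. The vector $6^r\gamma$ is integral and non-zero, so Lemma~\ref{lem:realise} applies, and the construction takes polynomial time.

\emph{Colourable graphs.} Fix a proper colouring, and permute its colours uniformly at random, independently in each layer. The resulting distribution on $\set{0,1}^K$ has all the local distributions as marginals. Let $u$ be this distribution minus the uniform distribution. Eq.~\ref{eq:yes} gives $\rho_q(\gamma) \le 2C_q\sqrt{6mr} \le m$.

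\emph{Graphs far from colourable.} Let $g_{e,l}(\omega)$ be $1$ if both endpoints of $e$ have a colour in layer $l$ and these colours differ, and $0$ otherwise. Let $h(\omega)$ be the mean of $\prod_l g_{e_l,l}(\omega)$ over a random walk with a uniform start. Fix $\omega$, and let $\Pi_l$ be the diagonal matrix with the entries $g_{e,l}(\omega)$. It has at most $(1-\delta)m$ ones, so
\[
\norm{\Pi_lW\Pi_{l+1}}_{2 \to 2} \le \norm{\Pi_lJ\Pi_{l+1}}_{2 \to 2}+\delta/2 \le s .
\]
Consequently
\[
0 \le h(\omega) = m^{-1}\mathbf{1}^T\Pi_1W\Pi_2 \cdots W\Pi_r\mathbf{1} \le s^{r-1} \le m^{-2}.
\]
Each product $\prod_l g_{e_l,l}$ depends only on the items of its walk, and equals $1$ on the support of the local distribution. Hence $h = a_\emptyset+\sum_{B \in \F}a_B\chi_B$, where
\[
\sum_{B \in \F}a_B\gamma_B = 1-a_\emptyset = 1-\E[h] \ge 1/2 .
\]
Since $\nu_1(h) \le m^{-2}/2$, Eq.~\ref{eq:no} gives $\rho_q(\gamma) \ge m^2$.

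Put $c_0 = 1/(2C)$. An approximation of $\rho_q(\gamma)$ within a factor $O(N^{c_0})$ is $O(m^{3/2})$ in the first case and at least $m^2$ in the second. It therefore separates the cases for large $m$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}(b)}

We use the following theorem of \citet{hastad01}. Let $g$ be a polynomial given as a sum of $n_0$ terms $\pm x_ix_jx_k$, each with three distinct variables. For every $\epsilon_0>0$ it is $\cNP$-hard to distinguish $\max g \ge (1-\epsilon_0)n_0$ from $\max g \le \epsilon_0n_0$, where the maximum is over sign vectors. As $g$ is odd, $\max g = \max\abs{g}$. We need a version in which the degree is bounded independently of the completeness error.

\begin{lemma}
\label{lem:xor}
For every $\eta \in (0,1)$ there is an integer $k$ such that the following problem is $\cNP$-hard for every $\epsilon>0$. The items are divided into three groups. We are given triples $\tau_1,\dots,\tau_m$, each with one item from every group, and signs $b_1,\dots,b_m$. Equal triples have equal signs, and each item lies in $\tau_e$ for at most $k$ indices $e$. The task is to distinguish two cases.
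\begin{description}
\item[Yes:] Some $\xi$ satisfies $\chi_{\tau_e}(\xi) = b_e$ for all but at most $\epsilon m$ indices $e$.
\item[No:] Every $\omega$ satisfies $\abs{\sum_e b_e\chi_{\tau_e}(\omega)} \le \eta m$.
\end{description}
\end{lemma}

\begin{proof}
Start from H{\aa}stad's problem with $\epsilon_0 = \min(\epsilon,\eta/20)$, and put
\[
\tilde g(x,y,z) = \frac18\sum_{s \in \set{\pm1}^3}s_1s_2s_3\,g(s_1x+s_2y+s_3z).
\]
Each term of $g$ contributes six terms, one for each way of assigning its variables to $x$, $y$ and $z$. So $\tilde g = \sum_{e=1}^n c_e\,x_{i(e)}y_{j(e)}z_{l(e)}$ with $n = 6n_0$ and $c_e = \pm1$. In the first case $\max\tilde g \ge (1-\epsilon_0)n$, since $\tilde g(x,x,x) = 6g(x)$. In the second case multilinearity and homogeneity give $\abs{\tilde g} \le 27\epsilon_0n_0 \le 5\epsilon_0n$ whenever all variables lie in $[-1,1]$.

Let $\lambda = \eta/12$. Partition the indices $e$ according to the value of $i(e)$. Let $W_1$ be the block diagonal matrix with a $\lambda$-expander on each block, and let $J_1$ be the matrix that averages over each block. Define $W_2,J_2$ from $j(e)$ and $W_3,J_3$ from $l(e)$ in the same way. For new variables $x,y,z \in \set{\pm1}^n$ put
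\[
f(x,y,z) = \sum_{e=1}^n c_e\,(W_1x)_e(W_2y)_e(W_3z)_e .
\]
Vectors that are constant on the blocks show that $\max f \ge \max\tilde g$. We have $\norm{(W_i-J_i)x}_1 \le \lambda n$ for a sign vector $x$. So replacing the matrices $W_i$ by $J_i$, one at a time, changes $f$ by at most $3\lambda n$. The result is a value of $\tilde g$ with all variables in $[-1,1]$. In the second case we therefore have $\abs{f} \le (5\epsilon_0+3\lambda)n \le \eta n/2$.

Put $k = \Delta^3$, which depends only on $\eta$. The polynomial $kf$ is a sum of $kn$ signed monomials, and each variable occurs in $k$ of them. Cancel pairs of opposite monomials, and let $m$ terms remain. If $m<kn/2$, then $\max f<n/2$, so we are in the second case and may stop. Otherwise we output the remaining terms, identifying a variable with $1-2\omega_i$ for an item $i$. In the first case their sum attains at least $(1-\epsilon_0)m$. In the second case it is at most $\eta kn/2 \le \eta m$ in absolute value.
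\end{proof}

We now prove part (b). The constants are chosen in the following order. Let $Q$ be an integer with $Q^{2\alpha} \ge 100$. Let $k$ be given by Lemma~\ref{lem:xor} for $\eta = 1/Q$. Choose $\beta \in (0,1)$ with $(12k)^\beta \le 2$, and then $\epsilon>0$ with $4Q^2\epsilon^\beta \le 1$. Take an instance of the lemma with no unused items. We may assume that $m$ is large.

\emph{The construction.} Let $r = \lceil\log_2 m\rceil$, and take $r$ disjoint copies of the items, again called layers. Then $r \le K \le 3mr \le 4^r$. Draw $M = Q^{2r}$ tuples from $\set{1,\dots,m}^r$, uniformly and independently. If the $j$th tuple is $(e_1,\dots,e_r)$, let $B_j$ be the itemset consisting of the copy of $\tau_{e_l}$ in layer $l$, for each $l$, and put
\[
\gamma_{B_j} = \prod_{l=1}^r b_{e_l}.
\]
This is well defined because equal triples have equal signs. Let $\F$ consist of the non-empty subsets of the sets $B_j$, and put $\gamma_B = 0$ for the proper subsets. We have $N \le 8^rQ^{2r}$, which is polynomial in $m$. Lemma~\ref{lem:realise} applies with $L=1$.

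\emph{No-instances.} Let $h = M^{-1}\sum_j\gamma_{B_j}\chi_{B_j}$. Its coefficients satisfy $\sum_B a_B\gamma_B = 1$. For a fixed $\omega$, the value $h(\omega)$ is an average of $M$ independent random signs. Their common mean is a product over the layers, and its absolute value is at most $Q^{-r}$. By Hoeffding's inequality, $h(\omega)$ deviates from this mean by more than $2\sqrt K\,Q^{-r}$ with probability at most $2e^{-2K}$. We take a union bound over the $2^K$ points. With probability $1-o(1)$ we get $\nu_1(h) \le 3\sqrt K\,Q^{-r} \le 3(2/Q)^r$, and then Eq.~\ref{eq:no} gives
\begin{equation}
\label{eq:large}
\rho_q(\gamma) \ge \tfrac13(Q/2)^r .
\end{equation}

\emph{Yes-instances.} Fix $\xi$ as in the lemma. Write $b_\tau$ for the sign of a listed triple $\tau$, and call $\tau$ \emph{bad} if $\chi_\tau(\xi) \ne b_\tau$. The probability that some sampled tuple has bad triples in more than $\beta r$ layers is at most $M2^r\epsilon^{\beta r} \le 2^{-r}$. Assume that this does not happen.

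We build two signed measures on a single layer. For $s \in \set{\pm1}^3$, let $\xi^s$ be obtained from $\xi$ by flipping all items of each group $i$ with $s_i=-1$. Let $u$ place the mass $s_1s_2s_3/8$ on $\xi^s$. Then $\norm{u}_1 = 1$. For each listed triple $\tau$ we have $\hat u(\tau) = \chi_\tau(\xi)$, and $\hat u(B) = 0$ for every proper subset $B$ of $\tau$, including the empty set.

The second measure repairs the bad triples. A triple meets at most $3(k-1)$ other triples. So the distinct bad triples can be divided greedily into at most $3k$ classes, each consisting of pairwise disjoint triples. For a class $\mathcal{C}$ consider the signed measure whose density with respect to the uniform distribution is
\[
\prod_{\tau \in \mathcal{C}}(1+b_\tau\chi_\tau)-1 .
\]
The product, a Riesz product, is non-negative and has mean $1$. Hence this measure has $L_1$ norm at most $2$. Among the sets of size at most three, its coefficient is $b_\tau$ at each $\tau \in \mathcal{C}$ and zero elsewhere. Let $v$ be twice the sum of these measures over the classes. Then $\norm{v}_1 \le 12k$, and $\hat v$ vanishes on all sets of size at most three except the bad triples. Moreover, $\hat u(\tau)+\hat v(\tau) = b_\tau$ for every listed triple.

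For a set $L$ of layers, let $U_L$ be the product measure with the factor $v$ in the layers of $L$ and the factor $u$ in the others. Define
\[
U = \sum_{\abs{L} \le \beta r}U_L, \qquad\text{so that}\qquad \norm{U}_1 \le 2^r(12k)^{\beta r} \le 4^r .
\]
If $B$ is a proper subset of some $B_j$, then in some layer it is a proper subset of a listed triple. Both $\hat u$ and $\hat v$ vanish there, so $\hat U(B) = 0$. This includes $B = \emptyset$. For $B_j$ itself, $\hat U_L(B_j) = 0$ unless every layer in $L$ carries a bad triple. Thus the omitted terms with $\abs{L}>\beta r$ are zero, and
\[
\hat U(B_j) = \sum_{L \subseteq \set{1,\dots,r}}\hat U_L(B_j) = \prod_{l=1}^r\bigl(\hat u(\tau_{e_l})+\hat v(\tau_{e_l})\bigr) = \gamma_{B_j}.
\]
Eq.~\ref{eq:yes} now gives
\begin{equation}
\label{eq:small}
\rho_q(\gamma) \le C_q\sqrt K\,4^r \le C_q8^r .
\end{equation}

\emph{The gap.} By the choice of $Q$ we have $N^{1/2-\alpha} \le 8^{r/2}Q^{(1-2\alpha)r} \le (0.03\,Q)^r$. By Eq.~\ref{eq:small}, an approximation of $\rho_q(\gamma)$ within a factor $O(N^{1/2-\alpha})$ is $O((0.24\,Q)^r)$ on a yes-instance. For large $m$ this is below $(Q/4)^r$. By Eq.~\ref{eq:large}, the approximation exceeds $(Q/4)^r$ on a no-instance. Comparing it with $(Q/4)^r$ therefore solves the problem of Lemma~\ref{lem:xor} with probability at least $2/3-o(1)$. Repetition and a majority vote give $\cNP \subseteq \cBPP$. \qed

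\end{document}
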